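\documentclass[10pt]{article}
\usepackage[a4paper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}
\usepackage[round,comma]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ex}{\mathcal{E}}
\newcommand{\pe}{\bar{\mathcal{E}}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fe}{\F_{\mathrm{explain}}^{x_0}}
\newcommand{\Fp}{\F_{\mathrm{predict}}^{x_0}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
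\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Can a Robust Post-hoc Explanation Be Informative?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An explanation is informative, in the sense of G\"unther et al.\ (2025), if it excludes some behavior of the model on a random sample. Gradients and SHAP fail this test on complex function classes, and the methods known to pass it react abruptly to tiny changes of the model. We ask whether any explanation algorithm can be both informative and robust, and we find a sharp threshold. On deep trees, boosted ensembles, continuous or differentiable functions, polynomials, and networks of unbounded width, no explanation that consists of finitely many numbers and is $L^1$-Lipschitz in the model is informative. For every weaker modulus of continuity, however, there is an explanation with two numbers that identifies each model exactly at almost every data point. One number never suffices, and ``almost every'' cannot be replaced by ``every''. On trees of depth $K$, the best Lipschitz explanation with $k$ numbers becomes informative at a sample size between $2^K/(2k+2)$ and $\lceil 2^K/(k+1)\rceil$.
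\end{abstract}

\section{Introduction}

A person affected by an automated decision is often handed a short list of numbers, such as one importance score per feature. Two things are commonly expected of this list. It should allow sound conclusions about the model, and it should not change much when the model barely changes.

\citet{G25} made the first expectation precise by defining informative explanations. They proved that gradients, SHAP, imperfect anchors and weak counterfactuals are uninformative on complex function classes, and they attribute this to the setting, not to the design of these four algorithms. Yet some explanations do pass their test on complex classes. Examples are perfect anchors, strong counterfactuals, and explanations with a certified region of stability \citep{G25,G26}. Each of these makes a promise about a whole region, which is broken when the model changes on a tiny part of that region. So they give up the second expectation. This paper asks whether that is necessary.

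\begin{tcolorbox}[colback=gray!10,colframe=gray!50]
{\bf Question}: Can an explanation algorithm, however it is designed, return finitely many numbers, depend robustly on the model, and be informative on a complex function class?
\end{tcolorbox}

\paragraph{Defining robust explanations.}
We call an explanation robust if it converges whenever the models converge boundedly and pointwise. This includes everything that can be estimated by querying the model as a black box. A quantitative version asks that $|\ex(f,x_0)-\ex(g,x_0)|\le\omega(\|f-g\|_1)$ for a modulus of continuity $\omega$.

At first sight, robustness seems to settle the question. A complex model can fit any sample by means of thin spikes, and thin spikes hardly move a robust explanation. But to be uninformative, the explanation has to be reproduced \emph{exactly}. The known proofs achieve this by using the formula of the algorithm at hand. Whether it can be done in general turns out to depend on $\omega$.

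\paragraph{Main results.}
The first three results hold on each of the rich classes listed in Section~\ref{sec-setup}.
\begin{enumerate}
\item[(1)] No Lipschitz-robust explanation is informative, and neither is any robust explanation with a single number (Thm.~\ref{thm-lip}).
\item[(2)] For every modulus with $\omega(s)/s\to\infty$ as $s\to0$, there is an informative explanation with two numbers. It even determines the model (Thm.~\ref{thm-two}). Together with (1), this decides the question for every modulus and every length (Cor.~\ref{cor-threshold}).
\item[(3)] No robust explanation is informative for all models at even one fixed data point (Thm.~\ref{thm-every}).
\item[(4)] On trees of depth $K$, the sample size needed by the best Lipschitz-robust explanation with $k$ numbers is $\lceil2^K/(k+1)\rceil$, up to a factor of two (Thm.~\ref{thm-trees}).
\end{enumerate}

\paragraph{Consequences.}
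By (1), SHAP and gradients cannot be repaired by attaching interaction values, fidelity scores, or the outputs of further methods of this kind. By (2), the general impossibility statement that one might have expected is false, although it fails only through the null set of data points that the definition disregards. By (4), a depth bound restores informativeness only on samples that are exponentially large in the depth, unless the explanation itself is exponentially long.

\section{Related work}

The framework is due to \citet{G25}. The idea of fitting a sample on tiny regions and then restoring the explanation also comes from their proofs. \citet{G26} use the framework to design explanation cards. Both papers treat specific algorithms. Impossibility results for whole families of algorithms concern other goals. \citet{Bil24} show that complete and linear attributions fail at testing local model behavior, and \citet{Fok23} show that recourse conflicts with continuity in the input. \citet{Rao25} and \citet{SW26} limit explanations through Kolmogorov complexity. Counting arguments of that kind do not apply to exact real numbers, as Theorem~\ref{thm-two} illustrates.

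Mathematically, we study fibers of maps into low dimension. It is classical that a continuous map of this kind has some large fiber \citep[see][]{LLP15}. We need more, namely a single fiber that realizes all labelings of almost all samples of all sizes. In the other direction, \citet{AG14} use maps onto trees to make most fibers small. \citet[Remark~5]{KNU24} observe that one randomly shifted continuous measurement locates a vector up to a prescribed error with high probability, and they credit a referee with the observation that two random measurements do so almost surely. Our construction borrows both the tree and the random shift. What it adds is exact recovery, in infinite dimension, under every modulus for which this is possible.

Lipschitz maps with derivatives of low rank are well studied in geometric analysis. Our Lemma~\ref{lem-rank} is a variant of a known fact \citep{EH21,GH22}, and the use of Stokes' formula for such maps follows the approach of \citet{HST14}. The proof of Theorem~\ref{thm-every} adapts the stagewise selection argument of \citet{Usp98}.

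\section{Notation and setup}\label{sec-setup}

\subsection{General setup}
The input space $\X$ is $\R^d$ or $[0,1]^d$, and the distribution $\PP$ has a positive density. Models are bounded Borel functions $\X\to I$, where $I=[-1,1]$ or $I=\R$. We write $\|f\|_1=\int|f|\dd\PP$ and denote coordinates by $x^{(j)}$. Trees are defined on $\R^d$ and split by $x^{(j)}<s$ versus $x^{(j)}\ge s$. The class of trees with depth at most $K$ and values in $[-1,1]$ is $\T_K$. A \emph{polytope} is the convex hull of finitely many models. We call the following classes {\bf rich}:
\begin{itemize}
\item[(R1)] all trees of arbitrary depth with values in $I$;
\item[(R2)] all continuous models, or all differentiable models, with values in $I$;
\item[(R3)] all finite sums of real-valued trees of depth at most $K$, for a fixed $K\ge1$;
\item[(R4)] any dense linear subspace of $C([0,1]^d)$, such as the polynomials or the ReLU networks with one hidden layer of arbitrary width.
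\end{itemize}
In (R3) and (R4) we have $I=\R$. All rich classes are convex.

\subsection{Informative explanations}
An \emph{explanation with $k$ numbers} is a map $\ex:\F\times\X\to\R^k$ that is measurable in its second argument. We recall the definitions of \citet{G25}. Given $f$ and $x_0$, put
\[
\Fp=\{g\in\F: g(x_0)=f(x_0)\},\qquad \Fe=\{g\in\Fp:\ex(g,x_0)=\ex(f,x_0)\}.
\]
The explanation $\ex(f,x_0)$ is \emph{informative at sample size $n$} if $\Fe|_S\ne\Fp|_S$ with positive probability over $S\sim\PP^n$. This property passes to all larger $n$. The algorithm $\ex$ is \emph{informative for $\F$} if, for every $f\in\F$ and almost every $x_0$, the explanation is informative at some sample size.

Our negative results give the strongest form of failure. We call $\ex(f,x_0)$ {\bf void} if $\Fe|_S=I^n$ for every $n$ and almost every $S\in\X^n$. A void explanation is uninformative at every sample size.

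\section{Robust explanations}

\subsection{Definition of robust explanations}
We write $g_m\to g$ if the $g_m$ are uniformly bounded and converge to $g$ pointwise. For the class of differentiable models and the class of polynomials, we also require pointwise convergence of the gradients, which only makes more explanations robust. A \emph{modulus} is a continuous concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(s)>0$ for $s>0$.

\begin{definition}[\textbf{Robustness}]
An explanation $\ex$ on $\F$ is
\begin{enumerate}
\item {\bf robust} if $g_m\to g$ in $\F$ implies $\ex(g_m,x_0)\to\ex(g,x_0)$ for every $x_0$;
\item {\bf Lipschitz-robust} if it is robust and $\ex(\cdot,x_0)$ is Lipschitz in the supremum norm on every polytope contained in $\F$, with a constant that may depend on the polytope and on $x_0$;
\item {\bf $\omega$-robust} if $|\ex(f,x_0)-\ex(g,x_0)|\le\omega(\|f-g\|_1)$ for all $f,g,x_0$.
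\end{enumerate}
\end{definition}

By dominated convergence, an $\omega$-robust explanation is robust. By concavity, $\omega(s)/s$ either tends to infinity as $s\to0$ or is bounded. In the latter case, $\omega$-robust explanations are Lipschitz-robust.

\subsection{First examples}

\paragraph{Common attribution methods are Lipschitz-robust.}
Take finitely many gradients $\nabla f(z)$ and integrals $\int f\dd\mu$ or $\int f^2\dd\mu$, where the points $z$ and the finite signed measures $\mu$ may depend on $x_0$. Any locally Lipschitz function of these quantities is Lipschitz-robust. This covers SHAP, Shapley interaction values, integrated gradients computed by a Riemann sum, and local ridge regression together with its mean squared error.

\paragraph{A robust explanation can be informative for some models.}
Let $\ex(f,x_0)=\int_B(f-f(x_0))^2\dd\PP$ for a ball $B$ around $x_0$. The value zero reveals that $f$ is constant on $B$. So a general negative result cannot assert failure for \emph{every} model. We will prove it for a dense set of models.

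\paragraph{Black-box explanations are robust.}
An \emph{oracle} for $f$ answers each query $(z,\tau)$, $\tau>0$, with a number within $\tau$ of $f(z)$. Call $\ex$ \emph{estimable} if, for all $x_0$ and $\eta>0$, there is a randomized algorithm with the following property. Given any oracle for any $f\in\F$, it halts almost surely, and with probability at least $2/3$ its output is within $\eta$ of $\ex(f,x_0)$.

\begin{proposition}[\textbf{Estimable explanations are robust}]\label{prop-box}
Every estimable explanation is robust, regardless of the number of queries used.
\end{proposition}
\begin{proof}
Let $g_m\to g$. Give $g$ the exact oracle. Give $g_m$ the oracle that answers $g(z)$ when this is admissible and $g_m(z)$ otherwise. Run the algorithm on both with the same random seed. A halting run on $g$ makes finitely many queries, so the two runs agree with probability tending to one. For large $m$ they therefore agree and are both correct with positive probability. Hence $|\ex(g_m,x_0)-\ex(g,x_0)|\le2\eta$.
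\end{proof}

\section{The Lipschitz threshold}

\subsection{Lipschitz explanations are not informative on rich classes}

\begin{theorem}[\textbf{No Lipschitz-robust explanation is informative}]\label{thm-lip}
Let $\F$ be rich and let $\ex$ be an explanation with $k$ numbers. Assume that $\ex$ is Lipschitz-robust, or that $\ex$ is robust and $k=1$. Then for every $f\in\F$ and $\eps>0$ there is a $g\in\F$ with $\|g-f\|_1<\eps$ such that $\ex(g,x_0)$ is void on a set of points $x_0$ of positive probability. In particular, $\ex$ is not informative for $\F$.
\end{theorem}

\noindent\textbf{Proof sketch} (full proof in Appendix~\ref{app-lip}).
Consider the prediction and the explanation on finite-dimensional families of models. Pick a model $g$ at which their derivative has the largest possible rank $r$, and an $r$-dimensional disk of models through $g$ that exhibits this rank. Now gradually add to all models in the disk thin spikes that fit a given sample. Since the rank cannot exceed $r$, the image of the disk sweeps out no $(r+1)$-dimensional volume. By Stokes' formula, it cannot leave the explanation of $g$ behind. So some spiked model has exactly the same explanation as $g$. Fubini's theorem then gives one $g$ that works for many $x_0$. For $k=1$, the intermediate value theorem replaces Stokes' formula.\hfill\qedsymbol

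\subsection{Two numbers suffice under any weaker modulus}

The Lipschitz condition may look like an artifact of this proof. It is in fact necessary.

\begin{theorem}[\textbf{Two almost Lipschitz numbers can determine the model}]\label{thm-two}
Let $\F$ be rich.
\begin{enumerate}
\item Let $\omega$ be a modulus with $\omega(s)/s\to\infty$ as $s\to0$. There is an $\omega$-robust explanation with two numbers such that $\Fe=\{f\}$ for every $f\in\F$ and almost every $x_0$. It is informative for $\F$, already at sample size one.
\item For every $\delta>0$ there is an explanation with two numbers that is $1$-Lipschitz for $\|\cdot\|_1$ such that, for every $f\in\F$, we have $\Fe=\{f\}$ with probability at least $1-\delta$ over $x_0$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof sketch} (full proof in Appendix~\ref{app-two}).
We embed the models in an infinite-dimensional torus and use $x_0$ as the seed of a random shift. It remains to map the torus to the plane so that almost every point is alone in its fiber. We alternate two steps. The first makes the map constant on small boxes that cover most of the torus. The second sends the core of each box to the tip of its own short segment. Only the first step is expensive in the Lipschitz norm, and it is arbitrarily cheap for any weaker modulus.\hfill\qedsymbol

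\medskip
Part 2 shows that ``positive probability'' in Theorem~\ref{thm-lip} cannot be replaced by any fixed probability. Part 1 and Theorem~\ref{thm-lip} together answer our question.

\begin{corollary}[\textbf{The exact threshold}]\label{cor-threshold}
On a rich class, an informative $\omega$-robust explanation with $k$ numbers exists if and only if $k\ge2$ and $\lim_{s\to0}\omega(s)/s=\infty$.
\end{corollary}

\section{Explanations at a fixed data point}

In Theorem~\ref{thm-two}, each model has its own null set of exceptional points. A recipient, however, is located at one given point and does not know the model. From this perspective, robustness alone is already an obstruction.

\begin{theorem}[\textbf{At each point, robust explanations are void for a dense set of models}]\label{thm-every}
Let $\F$ be rich and let $\ex$ be a robust explanation with finitely many numbers. For every $x_0\in\X$, $f\in\F$ and $\eps>0$ there is a $g\in\F$ with $\|g-f\|_1<\eps$ such that $\ex(g,x_0)$ is void.
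\end{theorem}

\noindent\textbf{Proof sketch} (full proof in Appendix~\ref{app-every}).
Suppose that every possible output $t$ forbids some labeled sample. By inserting forbidden samples into $f$, we build a model $g(t)$ whose output differs from $t$. Since outputs lie in a finite-dimensional space, a bounded number of insertions makes $g(t)$ continuous in $t$. Brouwer's theorem then yields a $t$ for which the output of $g(t)$ equals $t$.\hfill\qedsymbol

\medskip
By Proposition~\ref{prop-box}, this applies to every estimable explanation. It can be read as a version of the informal conjecture of \citet{G25}, which speaks of \emph{all} data points, that holds for all robust algorithms at once.

\section{Trees of bounded depth}

On $\T_K$, informative explanations exist, and the question becomes quantitative. The proofs of \citet{G25} for SHAP, anchors and counterfactuals use samples of about $2^K$ points or more. We determine how much any other Lipschitz-robust algorithm can save.

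\begin{theorem}[\textbf{With $k$ numbers, one saves a factor of order $k$}]\label{thm-trees}
Let $K,k\ge1$ and $\F=\T_K$.
\begin{enumerate}
\item For every Lipschitz-robust explanation with $k$ numbers, there are a tree $f$ and a set of points $x_0$ of positive probability on which $\ex(f,x_0)$ is uninformative at all sample sizes $n<2^K/(2k+2)$.
\item There is an explanation with $k$ numbers, each $1$-Lipschitz for $\|\cdot\|_1$, that is informative at sample size $\lceil2^K/(k+1)\rceil$ for every $f$ and every $x_0$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof sketch} (full proof in Appendix~\ref{app-trees}).
Spikes at $n$ points cost $2n$ splits. As we allow more splits, the maximal rank can increase at most $k$ times. So it stays constant over some stretch of $2n$ splits, and there the proof of Theorem~\ref{thm-lip} applies. For Part 2, the explanation reports the distances from $f$ to $k$ classes of smaller trees. This certifies, up to about $2^K/(k+1)$, both how many leaves the tree has and how many of them are needed to approximate it. Few leaves remain for fitting a sample in a region of small probability.\hfill\qedsymbol

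\medskip
For example, with depth $20$ and $30$ numbers, Part 1 covers all samples of up to $16{,}912$ points.

\section{Discussion and outlook}

\paragraph{The scope of our negative results.}
The Lipschitz case of Theorem~\ref{thm-lip} and Theorem~\ref{thm-every} also hold when predictions and explanations are given at $m$ points. In the proofs, one replaces the point by the tuple of points and $\R^{k+1}$ by $\R^{m(k+1)}$. We assume no linearity, locality or attribution axiom. A provider who wants a guarantee for all models in a rich class at a given point must therefore report something non-robust, such as a certified region. By Proposition~\ref{prop-box}, such a report cannot be estimated from black-box queries.

\paragraph{The meaning of our positive results.}
The explanations in Theorems~\ref{thm-two} and~\ref{thm-trees} mark the limits of what can be proved and are not meant for use. The first needs unlimited precision to be decoded. The second does not depend on $x_0$. Both support the view of \citet{G25} that informativeness alone does not make an explanation useful.

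\paragraph{Limitations.}
A factor of two remains in Theorem~\ref{thm-trees}. Explanations computed from thresholded labels, such as the precision of an anchor, need not be robust in our sense, and we do not cover them. We also rely on a density, so purely categorical data are excluded.

\appendix
\newpage
\centerline{\LARGE Appendix: full proofs}

\section{Lemmas about overwriting a sample}\label{app-over}

Throughout, $\pe_x(g):=(g(x),\ex(g,x))\in\R^p$, with $p=k+1$, denotes the prediction together with the explanation. If $\ex$ is robust, then $\pe_x$ is continuous on every polytope in $\F$.

\begin{lemma}[\textbf{Overwriting}]\label{lem-over}
Let $\F$ be rich and $f\in\F$. There are $h_1,h_2,\ldots\in\F$ such that $\G=\conv\{f,h_1,h_2,\dots\}$ has the following property. Let $x\in\X$, let $W\subseteq\X^n$ be a set that is not null, and let $y:W\to I^n$ be any map. Then there are samples $S_m\in W$ and affine maps $T_m:\G\to\G$ such that, for every $g\in\G$,
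\[
(T_mg)|_{S_m}=y(S_m),\qquad (T_mg)(x)=g(x),\qquad T_mg\to g .
\]
\end{lemma}

\begin{proof}
Passing to a non-null subset of $W$, we may assume that $y$ is bounded and that the first coordinates in each sample differ from each other and from $x^{(1)}$. Let $w>0$ be the outer probability of $W$.

A \emph{slab} is a set $\{z:z^{(1)}\in[a,b]\}$ with rational $a<b$. For $m=1,2,\dots$ choose a sample $S_m\in W$ that avoids all earlier slabs. Then choose $n$ disjoint slabs, one with each point of $S_m$ in its interior, that avoid $x$ and all earlier slabs and have total probability at most $2^{-m}w/(2n)$. The recursion never stops, since the samples that meet an earlier slab have probability less than $w/2$.

Fix $m$ and write $S_m=(x_1,\dots,x_n)$ and $y(S_m)=(y_1,\dots,y_n)$. Let $\beta_i$ be a $[0,1]$-valued function of the first coordinate that is supported in the $i$-th slab and has $\beta_i(x_i)=1$. We take it from a fixed countable list of bumps. For (R1) and (R3), the list consists of the indicators of rational intervals $[a,b)$. Otherwise it contains, for all rational $a<a'<b'<b$, one smooth function that is supported in $[a,b]$ and equals $1$ on $[a',b']$.

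For (R1) and (R2), set
\begin{equation}\label{eq-over}
T_mg=\Big(1-\sum_i\beta_i\Big)g+\sum_iy_i\beta_i .
\end{equation}
Let the $h_j$ enumerate all models obtained from $f$ by finitely many such operations, with disjointly supported bumps from the list and rational labels in $I$. The operation is affine in $g$ and in the labels, so it preserves $\G$ for all labels in $I$.

For (R3), let $\G$ be the linear span of $f$ and the listed bumps, and set $T_mg=g+\sum_i(y_i-g(x_i))\beta_i$. Here and below we use that a linear space of countable dimension is the convex hull of a countable set.

For (R4), let $\G$ be the span of $f$ and a countable subset of $\F$ that is dense in the supremum norm. For polynomials, take $\G=\F$ and use the $C^1$ norm instead. Since $\beta_i(x)=0$, there are $b_i\in\G$ within $1/(2nm)$ of $\beta_i$ with $b_i(x)=0$. (Subtract from a close approximation a small multiple of a fixed element of $\G$ that does not vanish at $x$.) Set $T_mg=g+\sum_ic_ib_i$, where $c$ is determined by $(T_mg)(x_j)=y_j$ for all $j$. The matrix $(b_i(x_j))$ differs from the identity by at most $1/(2n)$ in each entry. So $c$ exists, is affine in $g$, and is bounded in $m$ for fixed $g$.

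In all cases the $T_mg$ are uniformly bounded. Each point of $\X$ lies in at most one of the chosen slabs, so $T_mg\to g$, including the gradients where required.
\end{proof}

\begin{lemma}[\textbf{A non-void explanation can be avoided}]\label{lem-avoid}
Let $\F,\G$ be as above and let $\ex$ be robust. Suppose that $\ex(g_0,x)$ is not void, and let $t=\pe_x(g_0)$. Then there are affine maps $T_m:\G\to\G$ that preserve the prediction at $x$ and satisfy:
\begin{itemize}
\item[(a)] $\pe_x(T_mg)\ne t$ for all $g\in\G$ and all $m$.
\item[(b)] For every polytope $\Sigma\subseteq\G$, uniformly in $g\in\Sigma$ and $s\in[0,1]$,
\[
\|T_mg-g\|_1\to0\qquad\text{and}\qquad \big|\pe_x\big((1-s)g+sT_mg\big)-\pe_x(g)\big|\to0 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
For some $n$ there is a non-null set $W$ of samples $S$, each with a labeling $y(S)\in I^n$ that no model $g$ with $\pe_x(g)=t$ realizes. Lemma~\ref{lem-over} gives maps $T_m$ satisfying (a). The first part of (b) follows from dominated convergence at the vertices of $\Sigma$. Suppose the second part fails along a sequence $(g_m,s_m)$. Along a subsequence, the convex weights of $g_m$ converge to those of some $g\in\Sigma$. As $T_m$ is affine, both $g_m$ and $(1-s_m)g_m+s_mT_mg_m$ converge to $g$. This contradicts robustness.
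\end{proof}

We write $\G_\eps=\{g\in\G:\|g-f\|_1<\eps\}$, which is convex.

\section{Proof of Theorem \ref{thm-lip}}\label{app-lip}

We use three standard facts about Lipschitz maps between Euclidean spaces \citep[3.1.6, 3.2.3, and Section~4.1]{Fed69}. They are differentiable almost everywhere. Between spaces of equal dimension, the image is null if the Jacobian vanishes almost everywhere. Finally, Stokes' formula $\int_{\partial M}\Theta^*\alpha=\int_M\Theta^*\mathrm d\alpha$ holds for a Lipschitz map $\Theta$ on $M=B\times[0,1]$, where $B\subseteq\R^r$ is a closed ball and $\alpha$ is a smooth $r$-form. We write $B_\rho$ for the closed ball of radius $\rho$ around $0$.

\subsection{Two lemmas about Lipschitz maps}

\begin{lemma}[\textbf{Rank bounds pass to subfamilies}]\label{lem-rank}
Let $C\subseteq\R^J$ be convex with nonempty interior, and let $\Psi:C\to\R^p$ be Lipschitz with $\rank D\Psi\le r$ almost everywhere. Let $U\subseteq\R^{r+1}$ be open and $\ell:U\to C$ smooth. Then the derivative of $\Psi\circ\ell$ has rank at most $r$ wherever it exists.
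\end{lemma}

\begin{proof}
Suppose the derivative is injective at some point, say at $0$. Choose an affine map $\pi:\R^p\to\R^{r+1}$ and $\rho>0$ such that $|\pi\Psi\ell(v)-v|\le\rho/4$ on $B_\rho$. For $c$ in a fixed ball inside $\inte C$, put $\ell_c=(1-\lambda)\ell+\lambda c$. This map takes values in $\inte C$. Fix $\lambda>0$ so small that $|\pi\Psi\ell_c(v)-v|\le\rho/2$ on $B_\rho$ for all $c$. For $z\in B_{\rho/2}$, the map $v\mapsto z+v-\pi\Psi\ell_c(v)$ has a fixed point in $B_\rho$ by Brouwer's theorem. So $\pi\Psi\ell_c(B_\rho)\supseteq B_{\rho/2}$.

By Fubini's theorem, for almost every $c$ and almost every $v$, the map $\Psi$ has a derivative of rank at most $r$ at $\ell_c(v)$. For such $c$, the Jacobian of $\pi\Psi\ell_c$ vanishes almost everywhere, so its image is null. This is a contradiction.
\end{proof}

\begin{lemma}[\textbf{Values of maximal rank persist}]\label{lem-persist}
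Let $B$ be the closed unit ball of $\R^r$. Let $\psi:B\to\R^p$ be Lipschitz with an injective derivative at $0$. Then there is an $\eta>0$ with the following property. If $\Theta:B\times[0,1]\to\R^p$ is Lipschitz and
\[
\Theta(\cdot,0)=\psi,\qquad|\Theta(u,s)-\psi(u)|\le\eta\ \text{ for all }u,s,\qquad\rank D\Theta\le r\ \text{ almost everywhere},
\]
then $\Theta(u,1)=\psi(0)$ for some $u\in B$.
\end{lemma}

\begin{proof}
If $r=0$, then $\Theta$ is constant. Let $r\ge1$. After an affine change of coordinates in $\R^p$, we have $\psi(0)=0$ and $D\psi(0)u=(u,0)$. Choose $\rho\le1$ with $|\psi(u)-(u,0)|\le|u|/2$ on $B_\rho$, and let $\eta=\rho/4$ in these coordinates. Then $|\Theta|\ge\rho/4$ on $\partial B_\rho\times[0,1]$.

Suppose the conclusion fails. Then $|\Theta(\cdot,1)|\ge\delta$ for some $0<\delta\le\rho/4$. Write $z'$ for the first $r$ coordinates of $z\in\R^p$, and define
\[
\alpha=\chi(z)\,\theta(z')\,\mathrm dz_1\wedge\dots\wedge\mathrm dz_r .
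\]
Here $\theta$ is smooth, has integral $1$, and is supported in $\{|z'|\le\delta/8\}$. The function $\chi$ is smooth, equals $1$ on $\{|z|\le\delta/2\}$, and is supported in $\{|z|<\delta\}$.

The form $\Theta^*\alpha$ vanishes on the top and on the side of $B_\rho\times[0,1]$. The $(r+1)$-form $\Theta^*\mathrm d\alpha$ vanishes almost everywhere by the rank bound. So Stokes' formula gives $\int_{B_\rho}\psi^*\alpha=0$.

On the other hand, let $\varphi(u)=\psi(u)'$. If $u\in B_\rho$ and $\theta(\varphi(u))\ne0$, then $|u|\le2|\varphi(u)|\le\delta/4$. Hence $|\psi(u)|\le3\delta/8$ and $\chi(\psi(u))=1$. Thus $\psi^*\alpha=\varphi^*\alpha'$ on $B_\rho$, where $\alpha'=\theta\,\mathrm dz_1\wedge\dots\wedge\mathrm dz_r$ is a closed form on $\R^r$. On $\partial B_\rho$, the linear homotopy from $\varphi$ to the identity has norm at least $\rho/2$, so it avoids the support of $\theta$. A second application of Stokes' formula gives $\int_{B_\rho}\psi^*\alpha=\int_{B_\rho}\alpha'=1$, a contradiction.
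\end{proof}

\subsection{The Lipschitz case}\label{app-lipcase}

Take $\G$ and the $h_j$ from Lemma~\ref{lem-over}. For $J\ge1$ and $a\in\R^J$, put $h_a=f+\sum_{j\le J}a_j(h_j-f)$ and
\[
C_J=\Big\{a\in\R^J:a\ge0,\ \sum_ja_j\le1,\ \|h_a-f\|_1<\eps\Big\}.
\]
The set $C_J$ is convex with nonempty interior, and $\Psi_{x,J}(a):=\pe_x(h_a)$ is Lipschitz on it. Let $r(x)\le p$ be the largest $r$ such that, for some $J$, the derivative of $\Psi_{x,J}$ has rank $r$ on a set of positive measure.

\medskip\noindent\emph{Claim. If $\Psi_{x,J}$ has a derivative of rank $r=r(x)$ at $a\in\inte C_J$, then $\ex(h_a,x)$ is void.}

\medskip
Suppose not, and take the maps $T_m$ of Lemma~\ref{lem-avoid} for $t=\pe_x(h_a)$. Choose a linear map $A:\R^r\to\R^J$ such that $a+AB\subseteq C_J$ and $D\Psi_{x,J}(a)A$ is injective. For $u\in B$ and $s\in[0,1]$, put
\[
g_u=h_{a+Au},\qquad\psi(u)=\pe_x(g_u),\qquad\Theta_m(u,s)=\pe_x\big((1-s)g_u+sT_mg_u\big).
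\]
By (b), $\Theta_m(u,s)\to\psi(u)$ uniformly, and for large $m$ all these models lie in $\G_\eps$. The models $T_mf,T_mh_1,\dots,T_mh_J$ are convex combinations of $f,h_1,\dots,h_{J'}$ for some $J'\ge J$. Therefore $\Theta_m=\Psi_{x,J'}\circ\ell$ for a polynomial map $\ell:B\times[0,1]\to C_{J'}$. So $\Theta_m$ is Lipschitz. By the maximality of $r$ and Lemma~\ref{lem-rank}, its derivative has rank at most $r$ almost everywhere. For large $m$, Lemma~\ref{lem-persist} gives a $u$ with $\pe_x(T_mg_u)=t$. This contradicts (a) and proves the claim.

\medskip
It remains to find one model for many points. Let $D_{J,r}$ be the set of $(x,a)\in\X\times\inte C_J$ such that $\Psi_{x,J}$ has a derivative of rank $r$ at $a$. This set is measurable, because $\Psi_{x,J}(a)$ is measurable in $x$ and continuous in $a$, so that differentiability can be tested with rational increments. Hence $r(\cdot)$ is measurable. Let $\X_{J,r}$ be the set of $x$ with $r(x)=r$ for which the section of $D_{J,r}$ has positive measure. These countably many sets cover $\X$, so one of them has positive probability. By Fubini's theorem, there is an $a$ such that $\{x\in\X_{J,r}:(x,a)\in D_{J,r}\}$ has positive probability. By the claim, $g=h_a$ is as required.\hfill\qedsymbol

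\subsection{The case of one number}

Keep $h_a$ and $C_J$, and let $N_{x,J}=\{v\in\R^J:\sum_jv_j(h_j-f)(x)=0\}$. Call $a\in\inte C_J$ a \emph{crossing} for $x$ if there are $v,v'\in N_{x,J}$ with $a+v,a+v'\in\inte C_J$ and
\[
\ex(h_{a+v},x)<\ex(h_a,x)<\ex(h_{a+v'},x).
\]
At a crossing, $\ex(h_a,x)$ is void. Otherwise, apply the maps $T_m$ of Lemma~\ref{lem-avoid} to the segment from $h_{a+v}$ to $h_{a+v'}$. All resulting models predict $h_a(x)$ at $x$. By (b), for large $m$ the explanations of the two endpoints lie on opposite sides of $\ex(h_a,x)$. The intermediate value theorem then contradicts (a).

For fixed $x$ and $J$, the crossings form an open set. The set of all crossing pairs $(x,a)$ is measurable, since $v$ and $v'$ can be restricted to orthogonal projections of rational vectors onto $N_{x,J}$. If the points $x$ that have a crossing for some $J$ have positive probability, Fubini's theorem finishes the proof as above.

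Otherwise, almost every $x$ has no crossing. For such $x$, two parameters in $\inte C_J$ with the same prediction have the same explanation, or else the segment between them would contain a crossing. This extends to any two models in $\G_\eps$ with the same prediction: mix both with a common interior point and let its weight tend to zero. If $\ex(f,x)$ were not void, we would get $\pe_x(T_mf)=\pe_x(f)$ for large $m$, against (a). So $g=f$ is as required.\hfill\qedsymbol

\section{Proof of Theorem \ref{thm-two}}\label{app-two}

Let $\TT=(\R/\mathbb Z)^{\N}$, with the metric $\varrho(u,v)=\max_{j\ge1}2^{-j}\dist(u_j,v_j)$ and the uniform product measure $\nu$. This space is compact.

\begin{lemma}[\textbf{Planar maps with singleton fibers}]\label{lem-single}
If $\omega(s)/s\to\infty$ as $s\to0$, there is a map $\Phi:\TT\to\R^2$ with $|\Phi(u)-\Phi(v)|\le\omega(\varrho(u,v))$ such that $\Phi^{-1}(\Phi(u))=\{u\}$ for $\nu$-almost every $u$. For $\omega(s)=s$ and any $\delta>0$, the same holds on a set of measure at least $1-\delta$.
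\end{lemma}

\begin{proof}
Put $[\Phi]_\omega=\sup_{u\ne v}|\Phi(u)-\Phi(v)|/\omega(\varrho(u,v))$ and $\|\Phi\|_\omega=\|\Phi\|_\infty+[\Phi]_\omega$. By concavity of $\omega$, Lipschitz maps have finite norm. Call a map $\TT\to\R^2$ \emph{simple} if it is Lipschitz, depends on finitely many coordinates, and has its image in a finite union of segments. A \emph{box} is a subset of $\TT$ obtained by restricting finitely many coordinates to closed arcs. We describe two operations on a simple map $\Phi$, for a given $\gamma\in(0,1)$.

\emph{Flattening.} Assume $\omega(s)/s\to\infty$. Choose $J$ such that $\Phi$ depends only on the first $J$ coordinates and $2^{-J}<\gamma$. Choose $\kappa\in(0,1/2)$ with $(1-2\kappa)^J>1-\gamma$. For an integer $q>1/\gamma$, consider the circle map that fixes all points $i/q$, sends each arc $[(i+\kappa)/q,(i+1-\kappa)/q]$ to its midpoint, and is affine in between. Let $R_q:\TT\to\TT$ apply this map to the first $J$ coordinates. Then $\Phi\circ R_q$ is simple. It is constant on each of $q^J$ disjoint boxes, which have diameter less than $\gamma$ and total measure more than $1-\gamma$.

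The map $R_q$ is $1/(2\kappa)$-Lipschitz and moves points by at most $1/q$. So, for some $\Lambda$ independent of $q$, the difference $\Delta=\Phi\circ R_q-\Phi$ is $\Lambda$-Lipschitz and satisfies $\|\Delta\|_\infty\le\Lambda/q$. Treating distances below and above a number $\tau>0$ separately gives
\[
[\Delta]_\omega\le\max\Big\{\frac{\Lambda\tau}{\omega(\tau)},\ \frac{2\Lambda}{q\,\omega(\tau)}\Big\}.
\]
Choosing first $\tau$ small and then $q$ large makes $\|\Delta\|_\omega$ arbitrarily small.

\emph{Branching.} Here $\omega$ is any modulus. Assume that $\Phi$ takes constant values $p_i$ on finitely many disjoint boxes $P_i$ of diameter less than $\gamma$. Choose boxes $Z_i\subseteq\inte P_i$, called cores, which may fill any proportion less than one of $P_i$. Let $\beta_i:\TT\to[0,1]$ be a Lipschitz function of finitely many coordinates that equals $1$ on $Z_i$ and $0$ outside $P_i$. For vectors $w_i\in\R^2$, the map $\Phi'=\Phi+\sum_i\beta_iw_i$ is simple and constant on each core.

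Segments are null sets in the plane. So for almost every choice of the $w_i$, each tip $p_i+w_i$ lies neither in $\Phi(\TT)$ nor on a segment $[p_j,p_j+w_j]$ with $j\ne i$. Then $\Phi'$ takes the value $p_i+w_i$ only inside $P_i$, and hence
\begin{equation}\label{eq-sep}
u\in\textstyle\bigcup_iZ_i,\quad\varrho(u,v)\ge\gamma\qquad\Longrightarrow\qquad\Phi'(u)\ne\Phi'(v).
\end{equation}
Choosing the $w_i$ small makes $\|\Phi'-\Phi\|_\omega$ arbitrarily small.

\emph{Iteration.} Start with $\Phi_0=0$ and $Z^0=\TT$. At stage $m\ge1$ we use $\gamma=2^{-m}$ to obtain a simple map $\Phi_m$ and a union of cores $Z^m$. For the first statement, we flatten and then branch, with $\nu(Z^m)>1-2^{-m}$. For the second statement, we only branch. This is possible because $\Phi_{m-1}$ is constant on each previous core. We place the boxes $P_i$ inside those cores, with $\nu(Z^m)\ge\nu(Z^{m-1})-2^{-m}\delta$.

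By \eqref{eq-sep} and compactness, there is an $e_m>0$ such that $|\Phi_m(u)-\Phi_m(v)|\ge3e_m$ whenever $u\in Z^m$ and $\varrho(u,v)\ge2^{-m}$. We carry out each stage so that
\[
\|\Phi_m-\Phi_{m-1}\|_\omega\le2^{-m}\min\{1,e_1,\dots,e_{m-1}\}.
\]
The limit $\Phi$ satisfies $[\Phi]_\omega\le1$ and $\|\Phi-\Phi_m\|_\infty\le e_m$. Hence $u\in Z^m$ and $\Phi(v)=\Phi(u)$ imply $\varrho(u,v)<2^{-m}$. Every $u$ that lies in infinitely many $Z^m$ is therefore alone in its fiber. These points have measure at least $\limsup_m\nu(Z^m)$, which is $1$ in the first case and at least $1-\delta$ in the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-two}]
Let $A_1,A_2,\dots$ enumerate the rational rectangles in $\X$. Define $\iota:\F\to\TT$ by
\[
\iota(f)_j=\frac1{2\pi}\arctan\int_{A_j}f\dd\PP\pmod1 .
\]
Then $\varrho(\iota(f),\iota(g))\le\|f-g\|_1$. If $\iota(f)=\iota(g)$, then $f=g$ almost everywhere. This implies $f=g$, because two different continuous functions, or two different trees, differ on a set of positive volume.

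Let $\sigma:\X\to\TT$ be a measurable map that sends $\PP$ to $\nu$. To obtain one, apply to $x^{(1)}$ its distribution function and split the binary digits of the result into infinitely many sequences. With $\Phi$ from Lemma~\ref{lem-single}, define
\[
\ex(f,x_0)=\Phi\big(\iota(f)+\sigma(x_0)\big).
\]
This explanation is $\omega$-robust. For each $f$, the point $\iota(f)+\sigma(x_0)$ has distribution $\nu$. Whenever it is alone in its fiber, $\Fe=\{f\}$. Finally, Lemma~\ref{lem-over} with $n=1$ shows that $\Fp|_S=I$ for almost every one-point sample $S$. So $\Fe=\{f\}$ implies informativeness at sample size one.
\end{proof}

\section{Proof of Theorem \ref{thm-every}}\label{app-every}

Write $\pe=\pe_{x_0}$, and suppose that no model in $\G_\eps$ has a void explanation at $x_0$. Then the following holds.
\begin{itemize}
\item[$(*)$] For every $t\in\R^p$, every polytope $\Sigma\subseteq\G_\eps$ and every $\eta>0$, there is an affine map $T:\Sigma\to\G_\eps$ with $t\notin\pe(T\Sigma)$ and $|\pe((1-s)g+sTg)-\pe(g)|\le\eta$ for all $g\in\Sigma$ and $s\in[0,1]$.
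\end{itemize}
Indeed, if $t\notin\pe(\G_\eps)$, take the identity. Otherwise use Lemma~\ref{lem-avoid}.

\paragraph{Step 1: finitely many maps.}
Let $B\subseteq\R^p$ be the closed unit ball around $\pe(f)$. Put $\Sigma_0=\{f\}$ and $\eta_0=1/(p+1)$. For $b=0,\dots,p$, apply $(*)$ to $\Sigma_b$, $\eta_b$ and every $t\in B$. The sets $\pe(T\Sigma_b)$ are compact and their complements cover $B$. So there are a finite set $\mathcal M_b$ of these maps and a $\mu_b>0$ such that every $t\in B$ has distance at least $2\mu_b$ from $\pe(T\Sigma_b)$ for some $T\in\mathcal M_b$. Set
\[
\Sigma_{b+1}=\conv\Big(\Sigma_b\cup\bigcup_{T\in\mathcal M_b}T\Sigma_b\Big),\qquad\eta_{b+1}=\min\Big\{\eta_b,\frac{\mu_b}{p+1}\Big\}.
\]

\paragraph{Step 2: a colored cover.}
There are finitely many continuous functions $w_c:B\to[0,1]$, each with a color in $\{0,\dots,p\}$, with three properties. Their supports have diameter at most $\min_b\mu_b$. Supports of the same color are disjoint. For each $t\in B$, some $w_c(t)$ equals $1$.

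This is the usual shifted-grid construction. For color $b$, shift the unit grid by $b/(p+1)$ in every coordinate. For each cube $c$ of this grid, let $w_c$ be supported in the interior of $c$ and equal to $1$ at distance at least $1/(3p+3)$ from its boundary. Each coordinate of $t$ is closer than $1/(3p+3)$ to the grid for at most one color. As there are $p$ coordinates and $p+1$ colors, some $w_c(t)$ equals $1$. Now rescale, restrict to $B$, and discard the functions that vanish on $B$.

For each $c$ of color $b$, Step 1 gives a $T_c\in\mathcal M_b$ such that $\dist(t,\pe(T_c\Sigma_b))\ge\mu_b$ for all $t$ in the support of $w_c$.

\paragraph{Step 3: a fixed point.}
For $t\in B$, define $g_0(t)=f$ and
\[
g_{b+1}(t)=g_b(t)+\sum_{c\text{ of color }b}w_c(t)\big(T_cg_b(t)-g_b(t)\big).
\]
At most one term of the sum is nonzero. So $g_{b+1}:B\to\Sigma_{b+1}$ is continuous, and step $b$ changes $\pe$ by at most $\eta_b\le1/(p+1)$. Hence $t\mapsto\pe(g_{p+1}(t))$ maps $B$ continuously into itself. By Brouwer's theorem, it has a fixed point $t$.

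Choose $c$ with $w_c(t)=1$ and let $b$ be its color. Then $g_{b+1}(t)\in T_c\Sigma_b$, so $|\pe(g_{b+1}(t))-t|\ge\mu_b$. The remaining steps change $\pe$ by at most $p\mu_b/(p+1)<\mu_b$ in total. So $\pe(g_{p+1}(t))\ne t$, a contradiction.\hfill\qedsymbol

\section{Proof of Theorem \ref{thm-trees}}\label{app-trees}

Write $L=2^K$.

\subsection{The lower bound}

Let $n_0=\lfloor(L-1)/(2k+2)\rfloor$ be the largest integer below $L/(2k+2)$. We may assume $n_0\ge1$. For a finite set $A$ of rationals, let $V_A\cong[-1,1]^{|A|+1}$ be the cube of right-continuous step functions of $x^{(1)}$ with jumps only in $A$. If $|A|\le L-1$, then $V_A\subseteq\T_K$, by using a balanced tree.

For $c\le L-1$, let $r_c(x)$ be the largest rank that the derivative of $\pe_x$ attains on a set of positive measure in some $V_A$ with $|A|\le c$. The prediction alone has rank one, so
\[
1\le r_0(x)\le r_{2n_0}(x)\le\dots\le r_{2n_0(k+1)}(x)\le k+1 .
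\]
There are $k+2$ terms, so two consecutive ones agree, say $r_c(x)=r_{c+2n_0}(x)=r$.

Let $|A|\le c$, and let $g$ be an interior point of $V_A$ at which the derivative has rank $r$. Suppose that $\ex(g,x)$ fails to be uninformative at some sample size $n\le n_0$. Then the models with the same prediction and explanation as $g$ miss a labeling on each sample in a non-null set. The corresponding maps $T_m$ from \eqref{eq-over} send $V_A$ into a cube $V_{A_m}\supseteq V_A$ with $|A_m|\le c+2n_0\le L-1$. So all mixtures of a model in $V_A$ with its image under $T_m$ lie in $\T_K$, and the proof of Lemma~\ref{lem-avoid} gives (a) and (b) on $V_A$. On $V_{A_m}$, the rank is at most $r$ almost everywhere. The proof of the claim in Appendix~\ref{app-lipcase}, with $V_A$ and $V_{A_m}$ in place of $C_J$ and $C_{J'}$, now gives a contradiction.

Every $x$ has a triple $(A,c,r)$ as above for which the models $g$ of rank $r$ have positive measure in $V_A$. There are countably many triples. The Fubini argument of Appendix~\ref{app-lipcase} therefore gives one tree that works on a set of points of positive probability.\hfill\qedsymbol

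\subsection{The upper bound}

Let $n=\lceil L/(k+1)\rceil$, so that $n+1\le L$. In this proof, trees have values in $[-1,1]$ and any depth. For a tree $g$, let $\lambda(g)$ be the least number of leaves needed to represent it. Let $g(\infty)$ be its value at $(s,\dots,s)$ for large $s$. For $j=0,\dots,k$, put
\[
y_j=(-1)^{jn},\qquad c_j(g)=\lambda(g)+\mathbf 1[g(\infty)\ne y_j],\qquad\mathcal A_j=\{g:c_j(g)\le L+1-jn\}.
\]
Note that $\T_K\subseteq\mathcal A_0$. The explanation consists of the $1$-Lipschitz functions
\[
\ex_j(g,x_0)=\min\Big\{2,\ \inf_{h\in\mathcal A_j}\|g-h\|_1\Big\},\qquad j=1,\dots,k .
\]

\paragraph{Step 1: if $\ex_j(g,x_0)=0$, then $g\in\mathcal A_j$.}
Take $g_m\in\mathcal A_j$ with $\|g_m-g\|_1\to0$. Along a subsequence, their minimal representations have the same shape and split features, their leaf values converge, and their thresholds converge in $[-\infty,\infty]$. The limiting tree equals $g$ almost everywhere, hence everywhere. If a threshold tends to $+\infty$, the limiting tree has an empty leaf, which can be removed. Then $c_j(g)\le\lambda(g)+1\le\lambda(g_m)\le c_j(g_m)$. Otherwise $g_m(\infty)\to g(\infty)$ and $\lambda(g)\le\lambda(g_m)$, so again $c_j(g)\le c_j(g_m)$ for large $m$.

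\paragraph{Step 2: chains.}
Order $\R^d$ coordinatewise. A leaf that contains two comparable points contains everything between them. So if a tree takes different values at all consecutive points of an increasing chain, then the points of the chain lie in pairwise different leaves.

Fix $f\in\T_K$ and $x_0$, and let $j$ be the largest index with $f\in\mathcal A_j$. By Step 1, $\Fe\subseteq\mathcal A_j$. Let $s$ exceed all coordinates of $x_0$, and consider samples with $x_i\in(s+i-1,s+i)^d$ for $i=1,\dots,n$. They have positive probability and satisfy $x_0<x_1<\dots<x_n$. Since $n+1\le L$, the class $\Fp$ realizes every labeling of such a sample by splitting on the first feature. It remains to find labels $u_1,\dots,u_n$ that $\Fe$ does not realize.

In both cases below, consecutive labels differ and $u_n\ne y_j$. If a tree $g$ realizes these labels and $g(\infty)=y_j$, we extend the chain by a distant point $x_{n+1}$ with $g(x_{n+1})=y_j$.

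\paragraph{Step 3: the case $j=k$.}
Choose distinct labels in $(-1,1)\setminus\{f(x_0)\}$. If $g\in\Fe$ realizes them, the chain starting at $x_0$ gives $\lambda(g)\ge n+1+\mathbf 1[g(\infty)=y_k]$. This means $c_k(g)\ge n+2$. But $c_k(g)\le L+1-kn\le n+1$, a contradiction.

\paragraph{Step 4: the case $j<k$.}
By Step 1, $\eta:=\ex_{j+1}(f,x_0)>0$. Take $s$ so large that $\PP((-\infty,s]^d)>1-\eta/2$. Let $u_i=(-1)^{(j+1)n+1-i}$, so that $u_1=y_{j+1}$ and $u_n=-y_j$. Suppose that $g\in\Fe$ realizes these labels, and define $g'(z)=g(\min(z,x_1))$, with the minimum taken coordinatewise.

A representation of $g'$ arises from a minimal representation of $g$ as follows. At every split on a feature $l$ whose threshold exceeds $x_1^{(l)}$, replace the threshold by $+\infty$. This empties all leaves that miss the orthant $\{z\le x_1\}$. The leaves of $x_2,\dots,x_n$, and of $x_{n+1}$ if it is present, are pairwise different. They all miss the orthant, since otherwise they would contain $x_1$. Hence
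\[
\lambda(g')\le\lambda(g)-(n-1)-\mathbf 1[g(\infty)=y_j]=c_j(g)-n\le L+1-(j+1)n .
\]
Moreover $g'(\infty)=g(x_1)=y_{j+1}$, so $g'\in\mathcal A_{j+1}$. Since $g'=g$ on the orthant, $\|g-g'\|_1<\eta$. This contradicts $\ex_{j+1}(g,x_0)=\eta$.\hfill\qedsymbol

\end{document}
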